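# Agnostic Dictionary Learning via Flattening of Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time guarantees for dictionary learning at high sparsity assume that the residual of the sparse model is absent, random, or vanishingly small. We remove this assumption. Given an *arbitrary* data matrix $Y$, our algorithm returns a sparse factorization whose squared error exceeds that of any benchmark $DX$ by at most $\eta\|Y\|_F^2$. Here $D$ is any $n\times m$ dictionary of stable rank $\Omega(m)$. The coefficients $X$ satisfy a spectral condition, which holds for Bernoulli–Gaussian matrices of density $\theta$ with $\tilde O(\theta m^2)$ columns. The numbers of atoms and of nonzero coefficients exceed those of the benchmark by a factor independent of the dimension and of the sparsity.

When $Y=DX+E$ and $E$ is an adversarial perturbation of relative size $\varepsilon$, we also recover the dictionary itself, with mean squared error $O(\varepsilon^2)$ plus a vanishing term. This rate is optimal. It holds for complete dictionaries at linear sparsity, and for polynomially overcomplete incoherent dictionaries at sparsity $n^{1-\gamma}$. In contrast, $\ell^4$-norm maximization can fail completely when $\varepsilon$ is of order $(\theta n)^{-1/4}$.

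**Keywords:** sparse dictionary learning, agnostic learning, adversarial noise, semidefinite programming, tensor decomposition

## 1. Introduction and Overview

### 1.1 Motivation

Dictionary learning seeks a factorization $Y\approx DX$ of a data matrix $Y\in\mathbb R^{n\times p}$ into a dictionary $D\in\mathbb R^{n\times m}$ and a sparse matrix $X\in\mathbb R^{m\times p}$. Its theory rests largely on the Bernoulli–Gaussian model $\mathrm{BG}(\theta)$. In this model the entries of $X$ are independent, standard normal with probability $\theta$, and zero otherwise. Each sample then uses about $k=\theta m$ atoms.

For exact data $Y=DX$ with $D$ orthogonal, Zhai et al. (2020a) show that the maximizers of

$$\max_{A\in\mathsf O(n)}\ \|AY\|_4^4 \tag{1}$$

approximate the dictionary once $p$ is of order $\theta n^2\log n$. Their closing discussion raises two further matters: imperfect data, and overcomplete dictionaries with $m=O(n)$.

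The first matter goes to the purpose of the subject. A transform is learned because no exact model of the signals is available. A sparse approximation of an image leaves a residual that carries a constant share of the energy, has structure of its own, and depends on the image. We therefore ask:

> *If a sparse model explains part of the data, can one efficiently find a sparse model that explains as much, assuming nothing about the remainder?*

The usual moments do not survive such a remainder. Adding $\pm\varepsilon\sqrt k\,u$ to each sample, for a unit vector $u$, changes the data by a relative amount $\varepsilon$. It contributes about $\varepsilon^4k^2$ to the fourth moment along $u$, while a true atom contributes about $\theta$. A single such direction can be projected out, but the perturbation may use far more than $n$ directions. Discarding outliers does not help either, because every sample is affected.

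### 1.2 Our Approach and Connection to Prior Works

We move the samples before taking their moments. Each $y_a$ is replaced by a vector $z_a$ and a matrix $W_a\succeq z_az_a^\top$. We require the second moment operator of the $W_a$ to be *flat*, meaning that it has little spectral mass above a low threshold. This is a convex condition.

The cost of moving is measured on $z_a$. A large coefficient $\langle z_a,d_i\rangle$ forces $d_i^\top W_ad_i$ to be large, so the signature of an atom cannot be erased cheaply. Flatness then confines these signatures to a space of $O(m)$ matrices, where a randomized search finds them.

#### 1.2.1 Nonconvex Formulations

Spielman et al. (2012) and Sun et al. (2017) recover complete dictionaries from exact data. Boumal (2026) and Jin (2026) prove that the population version of (1) has no spurious local maxima. Zhai et al. (2020b) study (1) under random noise, outliers and corruptions. Qu et al. (2020) and Novikov and White (2023) treat overcomplete generative models. Gribonval et al. (2015) show that a local minimum persists near the true dictionary under bounded noise, but do not show how to reach it.

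#### 1.2.2 Sum of Squares

Barak et al. (2015), Ma et al. (2016), and Schramm and Steurer (2017) tolerate errors in the moment tensor that are small in a spectral or sum-of-squares norm. The perturbation above exceeds this tolerance by a polynomial factor. Our rounding steps borrow two devices from these papers: conditioning a Gaussian contraction on one large coordinate, and truncating an unfolding. Hopkins and Steurer (2017) decompose orthogonal tensors under large Frobenius error, and Lemma 10 is a quantitative statement of that kind. The new step is to obtain a usable tensor from arbitrarily perturbed samples.

#### 1.2.3 Worst-Case and Semirandom Guarantees

The closest work is that of Bhaskara and Tai (2019). They also allow an arbitrary residual, and they need no randomness in $X$. Their numbers of atoms and nonzeros, however, grow by factors polynomial in $k$, which leaves no sparsity at all when $k$ is close to $n$. Our outer greedy loop follows theirs. We remove the dependence on $k$, at the price of a spectral condition on $X$.

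Hazan and Ma (2016) use convex relaxations to compress data nearly as well as a dictionary does, without producing a dictionary. Awasthi and Vijayaraghavan (2018) allow adversarial supports in otherwise exact data.

#### 1.2.4 Robust Statistics and Regularity Lemmas

Searching for a nearby data set with well-behaved moments is a standard idea in robust statistics. Kothari et al. (2018) apply it to independent component analysis with a small fraction of outliers. Nietert et al. (2024) study distribution estimation when all samples may move. Our projection argument is a weak regularity lemma in the sense of Frieze and Kannan (1999).

### 1.3 Main Results

#### 1.3.1 A Guarantee for Arbitrary Data

**Theorem 1 (informal version of Theorem 7 and Corollary 8).** *Fix $\eta>0$, and let $X\sim\mathrm{BG}(\theta)$ have $p=\tilde\Omega(\theta m^2)$ columns. With high probability, the following holds for every $Y$ and every $D$ of stable rank $\Omega(m)$. A polynomial-time algorithm, given $Y$, finds $\hat D$ with $O(m)$ columns and $\hat X$ with $O(\theta mp)$ nonzeros such that*

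$$\|Y-\hat D\hat X\|_F^2\le\|Y-DX\|_F^2+\eta\|Y\|_F^2 .$$

#### 1.3.2 Recovery of the Dictionary

**Theorem 2 (informal version of Theorems 11 and 12).** *Let $Y=DX+E$, where $X\sim\mathrm{BG}(\theta)$ and $E$ is any matrix with $\|E\|_F\le\varepsilon\|DX\|_F$. The atoms can be estimated in polynomial time with mean squared error $O(\varepsilon^2)+o(1)$ in each of two settings:*

1. *$D$ is square and well conditioned, $\theta$ is bounded away from $1$, and $p=\tilde\Omega(\theta n^2)$.*
2. *$D$ is incoherent with $m\le n^{O(1)}$ and $\|D\|^2=O(m/n)$, the sparsity is $k\le n^{1-\gamma}$, and $p$ is a sufficiently large polynomial in $n$.*

#### 1.3.3 Observations and Implications

In Theorem 1 the residual may be chosen with full knowledge of $X$ and $D$, and it may be a hundred times larger than the signal. The dictionary may be coherent, and overcomplete with $m=O(n)$. Up to logarithmic factors, the sample size is the one that Zhai et al. use for exact data. We know of no earlier polynomial-time guarantee at these sparsity levels under a worst-case residual of constant relative size.

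These are complexity results. The polynomials have large degree, and in Theorem 1 the degree depends on $\eta$. We do not claim that the algorithms are practical.

### 1.4 Notations

The columns of $X$ are $x_a$, and $\operatorname{avg}_a=\frac1p\sum_{a=1}^p$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $X^{\circ2}$ for the entrywise square.

The space of symmetric $n\times n$ matrices is $\mathbb S^n$. For $W\in\mathbb S^n$, the operator $W\otimes W$ sends $Q$ to $\langle W,Q\rangle W$. Symmetric 4-tensors also act on $\mathbb S^n$, and $(\cdot)_+$ denotes the positive part of an operator. We set $\operatorname{dist}(A,B)=\min_P\|A-BP\|_F$, where $P$ ranges over signed permutations.

The letter $C$ denotes an absolute constant unless stated otherwise. We count real arithmetic operations, and treat eigendecompositions and semidefinite programs of polynomial size as polynomial-time primitives. All algorithms are given $m$ and $\theta$.

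### 1.5 Organization of this Paper

Section 2 introduces flattening and states the main theorem. Section 3 gives the algorithm. Section 4 treats recovery of the dictionary and its limits. All proofs are in the appendices.

## 2. Key Analysis and Main Result

### 2.1 Regular Coefficient Matrices

**Definition 3.** A matrix $X\in\mathbb R^{m\times p}$ is *$(\theta,\delta)$-regular* if:

- **(R1)** every row has at most $2\theta p$ nonzero entries;
- **(R2)** $\frac\theta2I\preceq\operatorname{avg}_ax_ax_a^\top\preceq2\theta I$ and $\|X^{\circ2}-\theta\mathbf 1\mathbf 1^\top\|^2\le4\theta p$;
- **(R3)** $\operatorname{avg}_a(x_a^\top Qx_a)^2\le\delta\theta\|Q\|_F^2$ for every $Q\in\mathbb S^m$ with zero diagonal.

Regularity of random matrices follows from one concentration bound. For $\delta\in(0,\frac12]$ and a large constant $C$, consider the condition

$$\theta m\ge1,\qquad p\ge C\delta^{-2}\,\theta m^2\log^3(mp). \tag{2}$$

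**Lemma 4 (Concentration).** *Let $X\sim\mathrm{BG}(\theta)$ and assume (2). Let $\xi$ map $\mathbb R^m$ to a Euclidean space of dimension at most $m^2$, with $\|\xi(x)\|\le\|x\|^2+\theta m$ and $\|\mathbb E\,\xi\xi^\top\|\le3\theta$. With probability at least $1-\frac1{10p}$,*

$$\big\|\operatorname{avg}_a\xi(x_a)\xi(x_a)^\top-\mathbb E\,\xi\xi^\top\big\|\le\delta\theta/2 .$$

**Lemma 5 (Random Matrices Are Regular).** *If (2) holds and $\theta\le\delta/4$, then $X\sim\mathrm{BG}(\theta)$ is $(\theta,\delta)$-regular with probability at least $1-1/p$.*

*Proof.* See A.1.

### 2.2 The Convex Set of Flat Data

For $\alpha\in(0,1]$, fix the parameters

$$L=\frac6\alpha,\quad \ell=\frac{12}{\alpha^3},\quad t=18\ell^4,\quad \beta=10^{-8}\alpha^8,\quad L'=\frac{16t}{\beta\alpha^2},$$

$$\delta_\alpha=\min\Big\{\frac{\beta}{2\ell^4},\ \frac{\alpha^8}{512^2L^4(t+1)}\Big\}.$$

Let $\mathcal K$ be the set of matrices $Z=[z_1,\dots,z_p]\in\mathbb R^{n\times p}$ that admit a *certificate* $W_1,\dots,W_p\in\mathbb S^n$ with

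$$W_a\succeq z_az_a^\top,\qquad \operatorname{tr}(\mathcal C-\beta\theta I)_+\le t\theta m,\qquad\text{where }\ \mathcal C=\operatorname{avg}_aW_a\otimes W_a . \tag{3}$$

The second condition says that $\mathcal C\preceq\mathcal T+\beta\theta I$ for some $\mathcal T\succeq0$ of trace at most $t\theta m$. By Schur complements, (3) is a system of linear matrix inequalities. Thus $\mathcal K$ is convex and compact, and projecting onto it is a semidefinite program.

**Lemma 6 (Flattening Preserves Sparse Structure).** *Let $\|R\|_F^2\le\theta mp$, and let $Z$ be the Euclidean projection of $R$ onto $\mathcal K$. For every $(\theta,\delta_\alpha)$-regular $X$,*

$$\|(R-Z)X^\top\|_*\le\frac{\theta mp}{4\ell}.$$

*Proof.* See A.2.

The projection may move $R$ a long way. What it removes, however, is nearly uncorrelated with every regular sparse signal at once.

### 2.3 Main Result

Call $D\in\mathbb R^{n\times m}$ *$\Lambda$-balanced* if $m\|D\|^2\le\Lambda^2\|D\|_F^2$. An orthogonal matrix is $1$-balanced. A square matrix of condition number $\kappa$ is $\kappa$-balanced, and a tight frame is $\sqrt{m/n}$-balanced.

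**Theorem 7 (Agnostic Dictionary Learning).** *Let $\eta\in(0,1)$, $\Lambda\ge1$, $\alpha=\eta/(6\Lambda)$ and $\theta\le\delta_\alpha$. There are a number $K\le(2\Lambda/\eta)^C$ and a randomized algorithm running in time $(2nmp)^K$ with the following property.*

*On any input $Y\in\mathbb R^{n\times p}$, it returns $\hat D$ with at most $Km$ columns and $\hat X$ with at most $K\theta mp$ nonzero entries. With probability at least $1-1/p$,*

$$\|Y-\hat D\hat X\|_F^2\le\|Y-DX\|_F^2+\eta\|Y\|_F^2 \tag{4}$$

*for every $\Lambda$-balanced $D$ and every $(\theta,\delta_\alpha)$-regular $X$.*

**Corollary 8.** *Let $1/m\le\theta<1$ and $p\ge K\theta m^2\log^3(mp)$, for a suitable $K\le(2\Lambda/\eta)^C$. With probability at least $1-1/p$ over $X\sim\mathrm{BG}(\theta)$, the guarantee of Theorem 7 is achieved against this $X$, for every $Y$ and every $\Lambda$-balanced $D$.*

*Proof.* See B.2.

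## 3. Algorithm: Flattening, Contraction, and Pursuit

### 3.1 Finding One Atom

For $h\in\mathbb R^p$, let $\operatorname{top}(h)$ keep the $\lfloor2\theta p\rfloor$ entries of largest magnitude and set the others to zero.

**Algorithm 1** (input $R$ with $\|R\|_F^2\le\theta mp$).

1. Project $R$ onto $\mathcal K$, and let $\mathcal C$ be the operator of a certificate.
2. Let $Q_1,\dots,Q_r$ be orthonormal eigenvectors of $\mathcal C$ for all eigenvalues above $2\beta\theta$. Put $S=\sum_jQ_j^2$.
3. Collect the eigenvectors of $RR^\top$ with eigenvalue above $16\theta p/\alpha^2$, and those of $S$ with eigenvalue above $L'$. Let $\Pi$ project onto the orthogonal complement of their span.
4. Repeatedly draw $H=\sum_jg_j\,\Pi Q_j\Pi$, with independent standard normal $g_j$, and compute an orthonormal eigenbasis of $H$.
5. Among all these eigenvectors, return the $u$ that maximizes $\|\operatorname{top}(R^\top u)\|$.

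**Proposition 9 (Progress in One Step).** *There are numbers $\rho\ge(\alpha/2)^C$ and $K_0\le(2/\alpha)^C$, depending only on $\alpha$, with the following property. Suppose that $\theta\le\delta_\alpha$, and that $\|RX^\top\|_*\ge\alpha\theta mp$ for some $(\theta,\delta_\alpha)$-regular $X$. Then each draw in Step 4 yields, with probability at least $(4n)^{-K_0}$, an eigenvector $u$ with*

$$\|\operatorname{top}(R^\top u)\|^2\ge\rho\,\theta p .$$

*Proof.* See B.1.

One atom of the benchmark accounts for energy of order $\theta p$. Algorithm 1 therefore loses only a constant factor, whatever the sparsity.

### 3.2 Learning the Entire Factorization

**Algorithm 2** (input $Y\ne0$, rescaled so that $\|Y\|_F^2=\theta mp$). Start from $\hat Y=0$ and repeat $J=\lceil m/\rho\rceil+1$ times:

1. Run Algorithm 1 on $R=Y-\hat Y$, with $\lceil(4n)^{K_0}\log(pJ)\rceil$ draws, to obtain $u$.
2. Add $u\operatorname{top}(R^\top u)^\top$ to $\hat Y$.
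3. Replace $\hat Y$ by its scalar multiple closest to $Y$.

The vectors $u$ are the columns of $\hat D$. The rescaled sparse vectors are the rows of $\hat X$.

## 4. Analysis of Dictionary Recovery

To identify the dictionary, we penalize the excess fourth moment in Frobenius norm. We then show that the resulting tensor is stable under any perturbation of the data. The next lemma converts that tensor into atoms.

**Lemma 10 (Rounding).** *Let $o_1,\dots,o_m\in\mathbb R^N$ be orthonormal, and let $M$ be a symmetric 4-tensor with $\|M-\sum_io_i^{\otimes4}\|_F=\Delta$. Given $M$, $m$ and $\iota_0\in(0,1)$, one can compute in time $\operatorname{poly}(N,\log(1/\iota_0))$ a matrix $V$ with $m$ unit columns such that, with probability at least $1-\iota_0$,*

$$\operatorname{dist}\big(V,[o_1,\dots,o_m]\big)^2\le C(\Delta^2+\iota_0).$$

*Proof.* See C.1.

### 4.1 Complete Dictionaries

Let $m=n$ and $c=(1-\theta)/30$. Define the odd function $\psi$ by $\psi(x)+c\psi(x)^3=x$. For a scalar $x\sim\mathrm{BG}(\theta)$, put

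$$v=\mathbb E\psi(x)^2,\qquad\tau=\mathbb E\psi(x)^4-3v^2,\qquad\lambda=\frac c{4\tau}.$$

**Algorithm 3.**

1. Compute a polar decomposition $Y=\sqrt{\theta p}\,HU$, with $H\succeq0$ and $UU^\top=I$. Let $\tilde y_a$ be the columns of $\sqrt{\theta p}\,U$.
2. Over vectors $z_a$, matrices $W_a\succeq z_az_a^\top$ and symmetric 4-tensors $T$, solve

$$\begin{aligned}\min\quad&\operatorname{avg}_a\big[(1+cv)\operatorname{tr}W_a-2\langle z_a,\tilde y_a\rangle\big]+\lambda\|T\|_F^2\\ \text{subject to}\quad&\operatorname{avg}_a(W_a-vI)\otimes(W_a-vI)\preceq T+(2v^2+\delta\theta)I .\end{aligned} \tag{5}$$

3. Apply Lemma 10 to $T/\tau$ with $\iota_0=1/(10p)$. Let $\hat O$ be an orthogonal matrix nearest to its output, and return $\hat D=H\hat O$.

**Theorem 11 (Complete Dictionaries).** *Let $D$ be invertible, let $X\sim\mathrm{BG}(\theta)$ with $\theta<1$, and assume (2). Let $Y=DX+E$, where $E$ may depend arbitrarily on $D$ and $X$, and put*

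$$\varepsilon=\frac{\|E\|_F}{\sigma_{\min}(D)\sqrt{\theta np}} .$$

*Algorithm 3 runs in time $\operatorname{poly}(n,p)$ and does not use $\varepsilon$. With probability at least $1-1/p$,*

$$\frac{\operatorname{dist}(\hat D,D)^2}{n\|D\|^2}\le\frac{C(\varepsilon^2+\delta)}{(1-\theta)^2}.$$

*Proof.* See C.2.

### 4.2 Overcomplete Dictionaries

**Theorem 12 (Overcomplete Dictionaries).** *Fix $\gamma\in(0,1)$ and $\omega\ge1$. Let $D\in\mathbb R^{n\times m}$ be a fixed matrix with unit columns $d_i$, and suppose that*

$$n\le m\le n^\omega,\qquad\max_{i\ne j}|\langle d_i,d_j\rangle|\le n^{-\gamma},\qquad\theta m\ge1,\qquad\theta\|D\|^2\le n^{-\gamma}.$$

*Let $Y=DX+E$, with $X\sim\mathrm{BG}(\theta)$ and $E$ arbitrary, and put $\varepsilon=\|E\|_F/\sqrt{\theta mp}$. There is $C'=C'(\gamma,\omega)$ such that, if $p\ge n^{C'}$, an algorithm running in time $(np)^{C'}$ returns $\hat D$ with*

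$$\tfrac1m\operatorname{dist}(\hat D,D)^2\le C'\big(\varepsilon^2+n^{-\gamma/2}\big)$$

*with probability at least $1-1/n$.*

*Proof.* See C.3.

### 4.3 Optimality and Comparison with $\ell^4$-Norm Maximization

**Proposition 13.** *Let $D$ be orthogonal, let $X\sim\mathrm{BG}(\theta)$, and assume (2). With probability at least $1-1/p$, both statements below hold.*

1. *Let $n$ be even and $\varepsilon\le\frac12$. There is an orthogonal $D'$, not depending on $X$, such that $DX=D'X+E$ with $\|E\|_F\le\varepsilon\sqrt{\theta np}$. Every estimate has $\frac1n\operatorname{dist}^2\ge\varepsilon^2/8$ from at least one of $D$ and $D'$.*
2. *Let $n$ divide $p$, and let $K\ge4$. There is $E$ with $\|E\|_F=K(\theta n)^{-1/4}\sqrt{\theta np}$ such that every global maximizer $A$ of (1), for $Y=DX+E$, satisfies*

$$\tfrac1n\operatorname{dist}(A^\top,D)^2\ge2-2\sqrt{2/n}-2\sqrt{14/K}.$$

*Proof.* See C.4.

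By the first statement, the rate $\varepsilon^2$ cannot be improved, even by an estimator that is told $X$. In the second, the error is close to $2$, its largest possible value. As $\theta n\to\infty$, program (1) can thus fail completely under a vanishing perturbation, while the bound of Theorem 11 tends to its noiseless value.

## 5. Conclusions and Discussions

Dictionary learning at linear sparsity does not require a model of the residual. A spectral condition on the benchmark coefficients suffices to compete with any balanced dictionary on arbitrary data. When the residual is small, the dictionary itself can be recovered at the optimal rate.

Three questions remain open:

- Can the degree of the running time in Theorem 7 be made independent of $\eta$?
- Does Theorem 7 extend to polynomially overcomplete dictionaries? Theorem 12 is informative there only when $\varepsilon$ is below a constant.
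- Can flattening be carried out by an iteration as cheap as the matching, stretching and projection algorithm of Zhai et al.?

## Appendix A. Proofs of Section 2

We use two inequalities of Tropp (2012) for symmetric $N\times N$ matrices.

**Gaussian series.** Let $A_j$ be fixed, with $\|\sum_jA_j^2\|\le\sigma^2$, and let $g_j$ be independent standard normal variables. Then $\mathbb P(\|\sum_jg_jA_j\|\ge s)\le2Ne^{-s^2/(2\sigma^2)}$. In particular,

$$\Big\|\sum_jg_jA_j\Big\|\le\sigma\sqrt{2\log(4N)}\quad\text{with probability at least }\tfrac12. \tag{6}$$

**Matrix Bernstein.** Let $A_j$ be independent and centered, with $\|A_j\|\le B$ and $\|\sum_j\mathbb EA_j^2\|\le\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum_jA_j\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2\sigma^2+2Bs/3}\Big).$$

### A.1 Proof of Lemmas 4 and 5

We have $\mathbb Ee^{\|x\|^2/4}=(1+\theta(\sqrt2-1))^m\le e^{\theta m}$. Hence the event $\|x\|^2>4\theta m+200\log(mp)$ has probability at most $(mp)^{-50}$.

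Set $\xi$ to zero on this event. With probability at least $1-(mp)^{-49}$, no sample is affected. By Cauchy–Schwarz, $\mathbb E\,\xi\xi^\top$ changes by at most $Cm^2(mp)^{-25}\le\delta\theta/4$.

After truncation, $\|\xi\|^2\le B=C\theta^2m^2\log^2(mp)$ and $\|\mathbb E(\xi\xi^\top)^2\|\le3\theta B$. By matrix Bernstein, a deviation of $\delta\theta/4$ has probability at most $2m^2\exp(-p\delta^2\theta/(CB))$. Under (2) this is at most $1/(20p)$, which proves Lemma 4.

For Lemma 5, apply Lemma 4 to $x$, to $x^{\circ2}-\theta\mathbf 1$, and to the off-diagonal part of $xx^\top$. Their second moment operators are $\theta I$, $(3\theta-\theta^2)I$ and $2\theta^2I$. This gives (R2). It also gives (R3), because $2\theta^2\le\delta\theta/2$. Finally, (2) implies $\theta p\ge C\log^3(mp)$, so Chernoff's bound and a union bound over rows give (R1). ∎

### A.2 Proof of Lemma 6

We first show that $\ell BX\in\mathcal K$ whenever $B\in\mathbb R^{n\times m}$ and $\|B\|\le1$. Take $z_a=\ell Bx_a$ and $W_a=z_az_a^\top$. For $Q\in\mathbb S^n$, split $B^\top QB$ into its diagonal and off-diagonal parts. By (R3),

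$$\langle Q,\mathcal CQ\rangle\le2\ell^4\operatorname{avg}_a\big\langle Q,B\operatorname{diag}(x_a^{\circ2})B^\top\big\rangle^2+2\ell^4\delta_\alpha\theta\|Q\|_F^2 .$$

The second term is at most $\beta\theta\|Q\|_F^2$. The first is a positive semidefinite form in $Q$, of trace at most $2\ell^4\|X^{\circ2}\|_F^2/p$. By (R2), $\|X^{\circ2}\|_F\le3\sqrt{\theta mp}$, so this trace is at most $t\theta m$. Thus (3) holds.

Since $Z$ is the projection of $R$ onto a convex set containing $\ell BX$,

$$\ell\,\langle R-Z,BX\rangle\le\langle R-Z,Z\rangle\le\tfrac14\|R\|_F^2\le\tfrac14\theta mp .$$

Maximizing over $\|B\|\le1$ proves the lemma. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 9

Let $Z$ and $(W_a)$ be the projection and its certificate. Put $B=RX^\top/(\theta p)$ and $B'=ZX^\top/(\theta p)$, with columns $b_i$ and $b_i'$. By hypothesis $\|B\|_*\ge\alpha m$, and by (R2) $\|B\|_F^2\le2m$.

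**Step 1: the trimmed directions carry little correlation.** Let $\mathcal P$ project onto $\operatorname{span}(Q_1,\dots,Q_r)$. An eigenvalue $\mu>2\beta\theta$ of $\mathcal C$ satisfies $\mu-\beta\theta\ge\max(\beta\theta,\mu/2)$. So (3) gives

$$\operatorname{tr}S=r\le tm/\beta,\qquad\operatorname{tr}(\mathcal P\mathcal C)\le2t\theta m,\qquad\|\mathcal C\|\le(t+1)\theta m. \tag{7}$$

Each of the two families collected in Step 3 of the algorithm therefore has at most $\alpha^2m/16$ members. It follows that

$$\|(I-\Pi)B\|_*\le\sqrt{\alpha^2m/8}\,\|B\|_F\le\alpha m/2 .$$

Let $V=\Pi B$, with columns $v_i$. It has nuclear norm at least $\alpha m/2$ and rank at most $m$. Hence

$$\langle B,V\rangle=\|V\|_F^2\ge\frac{\alpha^2m}4,\qquad\|V\|\le\frac{\|\Pi R\|\,\|X\|}{\theta p}\le L .$$

By Lemma 6, $\langle B-B',V\rangle\le Lm/(4\ell)=\alpha^2m/8$. Therefore

$$\sum_i\langle b_i',v_i\rangle\ge\alpha^2m/8. \tag{8}$$

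**Step 2: the certificate records this correlation.** Put

$$\bar W=\operatorname{avg}_aW_a,\qquad F_i=\theta^{-1}\operatorname{avg}_a(x_{ia}^2-\theta)W_a .$$

Use $W_a\succeq z_az_a^\top$, and then Cauchy–Schwarz over the at most $2\theta p$ nonzero entries of row $i$:

$$v_i^\top(F_i+\bar W)v_i\ge\frac1{\theta p}\sum_ax_{ia}^2\langle z_a,v_i\rangle^2\ge\frac12\langle b_i',v_i\rangle^2 .$$

Summing over $i$ and using (8) gives

$$\sum_iv_i^\top(F_i+\bar W)v_i\ge\alpha^4m/128. \tag{9}$$

**Step 3: the leading eigenspace carries half of this bound.** By Jensen's inequality, $\|\bar W\|_F^2\le\|\mathcal C\|$. With (7) and $\theta\le\delta_\alpha$, this gives

$$\sum_iv_i^\top\bar Wv_i\le\|\bar W\|_F\|VV^\top\|_F\le L^2m\sqrt{(t+1)\theta}\le\alpha^4m/512 .$$

The second part of (R2) gives $\sum_iF_i\otimes F_i\preceq(4/\theta)\,\mathcal C$. Consequently,

$$\|(I-\mathcal P)F_i\|_F^2\le8\beta,\qquad\sum_i\|\mathcal PF_i\|_F^2\le8tm .$$

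The matrices $(I-\mathcal P)F_i$ thus contribute at most $\sqrt{8\beta}\,\|V\|_F^2\le\alpha^4m/512$ to (9). We are left with

$$\sum_iv_i^\top(\mathcal PF_i)v_i\ge\alpha^4m/256,\qquad\sum_i\|\mathcal PF_i\|_F\le m\sqrt{8t}.$$

So for some $i$, the matrix $Q=\mathcal PF_i/\|\mathcal PF_i\|_F$ satisfies

$$v_i^\top Qv_i\ge c_0:=\frac{\alpha^4}{256\sqrt{8t}} .$$

It follows that $\|v_i\|^2\ge c_0$. The unit vector $w=v_i/\|v_i\|$ lies in the range of $\Pi$ and satisfies $w^\top Qw\ge c_1:=c_0/L^2$.

**Step 4: a Gaussian contraction reveals $w$.** Neither $S$ nor the law of $H$ depends on the orthonormal basis chosen for the range of $\mathcal P$. We may therefore write $H=g\,\Pi Q\Pi+H'$, where $g$ is standard normal and $H'$ is an independent Gaussian series. Its variance parameter is at most $\|\Pi S\Pi\|\le L'$.

By (6) and the Gaussian lower tail bound, with probability at least $(4n)^{-K_0}$ we have both

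$$\|H'\|\le\sqrt{2L'\log(4n)}\quad\text{and}\quad g\ge\frac8{c_1}\sqrt{2L'\log(4n)},$$

where $K_0=CL'/c_1^2$. On this event, $\|H/g-\Pi Q\Pi\|\le c_1/8$.

Since $\|Q\|_F=1$, Weyl's inequality shows that $H/g$ has at most $64/c_1^2$ eigenvalues above $c_1/4$. Let $P_+$ project onto their eigenvectors. As $\|H/g\|\le2$,

$$\tfrac78c_1\le w^\top(H/g)w\le\tfrac14c_1+2\|P_+w\|^2 .$$

So one of these eigenvectors $u$ has $\langle u,w\rangle^2\ge c_1^3/256$. Its eigenvalue is nonzero, so $\Pi u=u$. Hence

$$\langle u,b_i\rangle^2=\langle u,v_i\rangle^2\ge c_0c_1^3/256 .$$

Finally, $\theta p\langle u,b_i\rangle$ is the inner product of $R^\top u$ with row $i$ of $X$. That row has at most $2\theta p$ nonzeros, and squared norm at most $2\theta p$. Therefore

$$\|\operatorname{top}(R^\top u)\|^2\ge\tfrac12\theta p\,\langle u,b_i\rangle^2\ge\rho\,\theta p,\qquad\rho:=c_0c_1^3/512 .$$

This proves the proposition. ∎

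### B.2 Proof of Theorem 7 and Corollary 8

Run Algorithm 2. The bounds on its running time and output size are immediate. With probability at least $1-1/p$, the conclusion of Proposition 9 holds in every round in which its hypothesis holds. We work on this event.

Step 2 lowers $\|R\|_F^2$ by exactly $\|\operatorname{top}(R^\top u)\|^2$. Step 3 does not increase it, and ensures $\langle R,\hat Y\rangle=0$. Initially $\|R\|_F^2=\theta mp$, which is less than $J\rho\,\theta p$. So the hypothesis of Proposition 9 must fail in some round. In that round,

$$\|RX^\top\|_*<\alpha\theta mp\quad\text{for every regular }X .$$

Fix a regular $X$ and a $\Lambda$-balanced $D$. If $\|DX\|_F\ge2\|Y\|_F$, then $\|Y-DX\|_F\ge\|Y\|_F$ and (4) is trivial. Otherwise (R2) gives $\|D\|_F^2\le8m$, so $\|D\|\le3\Lambda$. Then

$$\begin{aligned}\|R\|_F^2=\langle R,Y\rangle&=\langle RX^\top,D\rangle+\langle R,Y-DX\rangle\\&\le3\Lambda\alpha\,\theta mp+\tfrac12\|R\|_F^2+\tfrac12\|Y-DX\|_F^2 .\end{aligned}$$

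Since $6\Lambda\alpha=\eta$, this is (4) for that round. Later rounds do not increase the residual, so Theorem 7 follows.

For Corollary 8, use Lemma 5 when $\theta\le\delta_\alpha/4$. When $\theta>\delta_\alpha/4$, return the best rank-$m$ approximation of $Y$ instead. It fits at least as well as $DX$, and it uses at most $mp\le(4/\delta_\alpha)\theta mp$ coefficients. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 10

Let $T_0=\sum_io_i^{\otimes4}$. For a 4-tensor $M$, let $M^\flat$ be its $N\times N^3$ unfolding.

**Trimming.** Let $r$ be the number of singular values of $M^\flat$ above $2$. Since $\|T_0^\flat\|=1$, Weyl's inequality gives $r\le\Delta^2$. Let $\Pi$ project away from the corresponding left singular vectors, and put $M'=\Pi^{\otimes4}M$ and $F=M'-T_0$.

We have $\|\Pi^{\otimes4}T_0-T_0\|_F^2\le4\|(I-\Pi)T_0^\flat\|_F^2\le4r$. Hence

$$\|M'^\flat\|\le2,\qquad\|F\|_F\le3\Delta .$$

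Call $i$ *good* if $\|F(o_i,\cdot,\cdot,\cdot)\|_F\le10^{-3}$. The squares of these norms sum to at most $\|F\|_F^2$. So all but $C\Delta^2$ indices are good.

**Candidates.** In one trial, draw a standard Gaussian $N\times N$ matrix $G$ and take a top eigenvector of $M'(\cdot,\cdot,G)$. Then iterate $u\mapsto M'(u,u,u,\cdot)$, normalizing after each step.

Fix a good $i$ and write $o=o_i$. We have $M'(\cdot,\cdot,G)=g\,M'(\cdot,\cdot,o,o)+H'$, where $g=o^\top Go$ and $H'$ is an independent Gaussian series of variance parameter at most $4$. By (6), $g\ge10\|H'\|$ with probability at least $(4N)^{-C}$. The contraction divided by $g$ is then within $0.101$ of $oo^\top$ in operator norm. Its top eigenvector is thus proportional to $o+w$, with $w\perp o$ and $\|w\|\le0.13$.

On this ball, the unnormalized iteration sends $o+w$ to $o+f(w)$, where

$$f(w)=F(o,o,o,\cdot)+3F(o,o,w,\cdot)+3F(o,w,w,\cdot)+M'(w,w,w,\cdot).$$

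Here $\|f\|\le0.006$, and $f$ is $0.11$-Lipschitz. After rescaling the $o$-coordinate to $1$, the iteration is therefore a $\frac12$-contraction of the ball. It converges geometrically to a unit eigenvector of $M'$ within $0.007$ of $\pm o$, with eigenvalue at least $0.99$.

Run $q=\lceil(4N)^C\log(2N/\iota_0)\rceil$ trials, and put $\iota=\iota_0/(10^3q)$. Use $C\log(1/\iota)$ iterations in each trial. Accept an output $u$ if

$$\lambda_u:=M'(u,u,u,u)\ge0.9,\qquad\|M'(u,u,u,\cdot)-\lambda_uu\|\le\iota. \tag{10}$$

With probability at least $1-\iota_0$, every good $o_i$ is within $0.01$ of an accepted vector, up to sign. Let $\mathcal V$ be a maximal set of accepted vectors whose pairwise inner products are at most $1/20$ in magnitude.

**The selected vectors have a bounded Gram matrix.** Let $\Gamma$ be the norm of the Gram matrix of $\mathcal V$. By row sums, the Gram matrix of the tensors $u^{\otimes3}$ has norm at most $1+\Gamma/20$. For a unit vector $h$, (10) gives

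$$0.9\,|\langle h,u\rangle|\le\big|\langle M'(h,\cdot,\cdot,\cdot),u^{\otimes3}\rangle\big|+\iota .$$

Take the $\ell^2$ norm over $u\in\mathcal V$ and maximize over $h$. This yields $0.9\sqrt\Gamma\le2\sqrt{1+\Gamma/20}+0.1$, so $\Gamma\le9$.

**They are close to atoms.** For $u\in\mathcal V$, put $t_i=\langle u,o_i\rangle$ and $e_u=\|F(u,\cdot,\cdot,\cdot)\|_F+\iota$. By (10),

$$\Big\|\lambda_uu-\sum_it_i^3o_i\Big\|\le e_u .$$

Every $t_i^2$ other than the largest is at most $\frac12$, and $\lambda_u\ge0.9$. So $1-\max_it_i^2\le e_u^2/0.16$. The squared distance from $u$ to its nearest signed atom is thus at most $13e_u^2$. Moreover,

$$\sum_{u\in\mathcal V}e_u^2\le2\Gamma\|F\|_F^2+2q\iota^2\le C(\Delta^2+\iota_0). \tag{11}$$

No two members of $\mathcal V$ lie within $\frac12$ of the same atom, up to sign. With (11), this gives $|\mathcal V|\le m+C(\Delta^2+\iota_0)$.

**They cover the good atoms.** Let $i$ be good. By maximality, some $u\in\mathcal V$ has $|t_i|\ge0.04$. Pairing (10) with $o_i$ gives $|t_i(\lambda_u-t_i^2)|\le0.002$, so $t_i^2\ge0.85$. Thus $o_i$ is the atom nearest to $u$.

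Delete or add arbitrary unit vectors until exactly $m$ remain. All but $C(\Delta^2+\iota_0)$ atoms keep a representative, and (11) bounds the total error of these representatives. Match the remaining atoms arbitrarily, at a squared cost of at most $4$ each. ∎

### C.2 Proof of Theorem 11

Since $|\psi(x)|\le|x|$, convexity gives $\psi(x)^4\ge x^4-4cx^6$. Also $v\le\theta$. Hence

$$\tau\ge\theta(3-60c-3\theta)=\theta(1-\theta),\qquad\lambda\tau^2\ge\theta(1-\theta)^2/120. \tag{12}$$

Write $\psi_a=\psi(x_a)$, applied entrywise, and let $T_0=\sum_i\mathbf e_i^{\otimes4}$ for the standard basis $(\mathbf e_i)$. The second moment operator of $\psi_a\psi_a^\top-vI$ is $\tau T_0+2v^2I$, which has norm at most $3\theta$. By Lemma 4, we may assume that

$$\big\|\operatorname{avg}_a(\psi_a\psi_a^\top-vI)^{\otimes2}-\tau T_0-2v^2I\big\|\le\delta\theta,\qquad\|XX^\top/(\theta p)-I\|\le\delta. \tag{13}$$

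**Whitening.** Let $U_X$ and $U_0$ be the polar factors of $X$ and $DX$. They have the same row space, so $U_0=OU_X$ for an orthogonal $O$. Among matrices with orthonormal rows, $U$ maximizes the inner product with $Y$. Therefore

$$\tfrac12\sigma_{\min}(DX)\|U-U_0\|_F^2\le\langle DX,U_0-U\rangle\le\langle E,U-U_0\rangle .$$

This gives $\|U-U_0\|_F\le C\varepsilon\sqrt n$. Together with (13), it shows that

$$O^\top\tilde y_a=x_a+e_a,\qquad\operatorname{avg}_a\|e_a\|^2\le C\theta n(\varepsilon^2+\delta^2). \tag{14}$$

**Stability.** Program (5) is equivariant under orthogonal changes of basis, so we analyze it in the basis $O$. By (13), the reference point $(\psi_a,\psi_a\psi_a^\top,\tau T_0)$ is feasible. Let $(z_a,W_a,T)$ be optimal, and write $\zeta_{ia}=(W_a)_{ii}\ge z_{ia}^2$.

Evaluate the constraint of (5) and the first bound of (13) at $\mathbf e_i\mathbf e_i^\top$. This gives

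$$T_{iiii}-\tau\ge\operatorname{avg}_a\big[(\zeta_{ia}-v)^2-(\psi_{ia}^2-v)^2\big]-2\delta\theta .$$

Since $2\lambda\tau=c/2$, we also have

$$\lambda\|T\|_F^2-\lambda\|\tau T_0\|_F^2=\lambda\|T-\tau T_0\|_F^2+\frac c2\sum_i(T_{iiii}-\tau).$$

For each pair $(i,a)$, drop the indices. Using $x=\psi+c\psi^3$, $\zeta\ge z^2$ and convexity of $z^4$,

$$\begin{aligned}&(1+cv)(\zeta-\psi^2)-2x(z-\psi)+\tfrac c2\big[(\zeta-v)^2-(\psi^2-v)^2\big]\\&\qquad=(\zeta-\psi^2)+\tfrac c2(\zeta^2-\psi^4)-2x(z-\psi)\ \ge\ (z-\psi)^2 .\end{aligned}$$

Now subtract the objective at the reference point from the optimal value. The last three displays give

$$0\ge\lambda\|T-\tau T_0\|_F^2+\operatorname{avg}_a\big[\|z_a-\psi_a\|^2-2\langle e_a,z_a-\psi_a\rangle\big]-c\delta\theta n .$$

The bracket is at least $-\|e_a\|^2$. By (12) and (14),

$$\|T/\tau-T_0\|_F^2\le\frac{Cn(\varepsilon^2+\delta)}{(1-\theta)^2}.$$

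Lemma 10 gives a bound of the same order for its output. Passing to a nearest orthogonal matrix at most doubles the distance, so the bound also holds for $\operatorname{dist}(\hat O,O)^2$.

**Undoing the whitening.** From $H=YU^\top/\sqrt{\theta p}$ we obtain

$$HO=D\Big(\frac{XX^\top}{\theta p}\Big)^{1/2}+\frac{DX(U-U_0)^\top O+EU^\top O}{\sqrt{\theta p}} .$$

Hence $\|HO-D\|_F\le C\|D\|\sqrt n\,(\varepsilon+\delta)$. Finally, $\hat D=DO^\top\hat O+(HO-D)O^\top\hat O$, so

$$\operatorname{dist}(\hat D,D)\le\|D\|\operatorname{dist}(\hat O,O)+\|HO-D\|_F .$$

This proves the theorem. ∎

### C.3 Proof of Theorem 12

In this proof, constants may depend on $\gamma$ and $\omega$. We may assume that $n$ is large, since otherwise any unit vectors satisfy the bound. Put

$$s_0=\lceil2\omega/\gamma\rceil,\qquad s=s_0^2,\qquad d=4s,$$

so that $m^2n^{-\gamma s_0}\le1$. Define $\psi$ by $\psi(x)+\psi(x)^{d-1}=x$. Set $\tau=\mathbb E\psi(x)^d=\Theta(\theta)$, $\lambda=1/(d\tau)$ and $\delta=Cn^{-\gamma}$.

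We identify a symmetric $d$-tensor $T$ with the form $T(u)=\langle T,u^{\otimes d}\rangle$. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ in $z\in\mathbb R^n$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$.

Over $T$ and pseudo-expectations $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_p$, solve the semidefinite program

$$\begin{aligned}\min\quad&\operatorname{avg}_a\tilde{\mathbb E}_a\|z-y_a\|^2+\lambda\|T\|_F^2\\ \text{subject to}\quad&\operatorname{avg}_a\tilde{\mathbb E}_a\langle z,u\rangle^d\preceq T(u)+\delta\theta\|u\|^d .\end{aligned} \tag{15}$$

**A feasible point.** Let $z_a^*=D\psi(x_a)$ and $T_D=\sum_id_i^{\otimes d}$. We claim that evaluation at the points $z_a^*$, together with $\tau T_D$, is feasible.

Put $P_j(u)=\sum_i\langle d_i,u\rangle^j$, and let $\kappa_j$ be the cumulants of $\psi(x)$. They satisfy $|\kappa_j|\le C\theta$ and $\kappa_d=\tau+O(\theta^2)$. The moment–cumulant formula gives

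$$\mathbb E\langle z^*,u\rangle^d=\sum_\pi\prod_{b\in\pi}\kappa_{|b|}P_{|b|}(u),$$

where $\pi$ runs over the partitions of $\{1,\dots,d\}$ into blocks of even size.

For even $j$, we have $0\preceq\theta P_j\preceq\theta\|D\|^2\|u\|^j\preceq n^{-\gamma}\|u\|^j$. For even $j\ge2s_0$, the Gram matrix of the tensors $d_i^{\otimes j/2}$ has norm at most $2$, so $P_j\preceq2\|u\|^j$. Such inequalities between sums of squares can be multiplied.

Consider a partition with at least two blocks.

- If some block has size at least $2s_0$, the term is $\preceq C\theta n^{-\gamma}\|u\|^d$.
- Otherwise there are at least $2s_0$ blocks. Since $n^{-2\gamma s_0}\le\theta n^{-\gamma}$, the same bound holds.

The one-block term is $\preceq\tau T_D(u)+C\theta^2\|u\|^d$, and $\theta\le n^{-\gamma}$. For $p\ge n^{C'}$, Chebyshev's inequality puts $\operatorname{avg}_a(z_a^*)^{\otimes d}$ within $\theta n^{-\gamma}$ of its mean in Frobenius norm, except with probability $n^{-2}$. Every form satisfies $F(u)\preceq\|F\|_F\|u\|^d$, so the claim follows.

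By Jensen's inequality, $\mathbb E\langle d_i,z^*\rangle^d\ge\tau$. Also $\|T_D\|_F^2\le m+1$. On the same event, therefore,

$$\operatorname{avg}_a\sum_i\langle d_i,z_a^*\rangle^d\ge\tau\|T_D\|_F^2-C\delta\theta m. \tag{16}$$

**Stability.** Consider an optimum of (15), and put

$$h_a=\tilde{\mathbb E}_az-z_a^*,\qquad y_a^\circ=z_a^*+\sum_i\langle d_i,z_a^*\rangle^{d-1}d_i .$$

The univariate polynomial $w^d-w_0^d-d\,w_0^{d-1}(w-w_0)$ is nonnegative, and hence a sum of squares. Evaluate the constraint of (15) at each $d_i$, apply this fact, and use (16). Since $2\lambda\tau=2/d$, we obtain

$$2\lambda\tau\,\langle T_D,T-\tau T_D\rangle\ge2\operatorname{avg}_a\langle y_a^\circ-z_a^*,h_a\rangle-C\delta\theta m .$$

We also have $\tilde{\mathbb E}_a\|z-y_a\|^2-\|z_a^*-y_a\|^2\ge\|h_a\|^2+2\langle z_a^*-y_a,h_a\rangle$. Comparing the optimum with the feasible point and completing the square gives

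$$\lambda\|T-\tau T_D\|_F^2\le\operatorname{avg}_a\|y_a-y_a^\circ\|^2+C\delta\theta m. \tag{17}$$

**The points $y_a^\circ$ are nearly the clean samples.** For one sample, $y^\circ-Dx=Dr$, where

$$r_i=(\psi_i+\xi_i)^{d-1}-\psi_i^{d-1},\qquad\xi_i=\sum_{j\ne i}\langle d_i,d_j\rangle\psi_j .$$

Each $\xi_i$ has variance at most $\theta\|D\|^2\le n^{-\gamma}$, and coefficients at most $n^{-\gamma}$ in magnitude. Let $\Omega$ be the support of $x$. The scalar and matrix Bernstein inequalities give

$$\max_i|\xi_i|\le Cn^{-\gamma/2}\log n,\qquad\|D_\Omega\|^2\le C\log n,$$

outside an event whose probability is any prescribed inverse power of $n$.

When these bounds hold, the coordinates outside $\Omega$ contribute at most $m(Cn^{-\gamma/2}\log n)^{d-1}\le1/n$ to $\|Dr\|$. For the coordinates in $\Omega$,

$$\|D_\Omega r_\Omega\|^2\le Cn^{-\gamma}\log^3n\sum_{i\in\Omega}(1+\psi_i^{2d}).$$

Since $\mathbb E\|Dr\|^4\le n^C$, the exceptional event contributes negligibly to the expectation. So $\mathbb E\|Dr\|^2\le C\theta m\,n^{-\gamma/2}$. By Chebyshev's inequality, the sample average obeys a bound of the same order, except with probability $n^{-2}$. Then (17) yields

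$$\|T/\tau-T_D\|_F^2\le Cm\big(\varepsilon^2+n^{-\gamma/2}\big).$$

**Rounding.** View $T$ as a symmetric 4-tensor on $\mathbb R^{n^s}$. The Gram matrix of the vectors $d_i^{\otimes s}$ is within $1/m$ of the identity in operator norm. Their symmetric orthonormalization $(o_i)$ therefore satisfies $\sum_i\|o_i-d_i^{\otimes s}\|\le1$. Hence $\|T_D-\sum_io_i^{\otimes4}\|_F\le4$.

Apply Lemma 10 to $T/\tau$ with $\iota_0=n^{-2}$. Reshape each output into an $n\times n^{s-1}$ matrix, and return its top left singular vector. The reshaped $d_i^{\otimes s}$ has rank one, singular value $1$, and left singular vector $d_i$. So this last step multiplies each error, up to sign, by at most a constant. ∎

### C.4 Proof of Proposition 13

Apply Lemma 4 to $x$ and to $xx^\top-\theta I$. With probability at least $1-1/p$, we have $\|X\|_F^2\le2\theta np$, and $\operatorname{avg}_a\langle w,x_a\rangle^4\le9\theta$ for every unit vector $w$.

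For the first statement, let $D'=DG$. Here $G$ is block diagonal, with $2\times2$ rotations by the acute angle $\varphi$ satisfying $2\sin(\varphi/2)=\varepsilon/\sqrt2$. Then $E=(D-D')X$ has the required norm. The largest entry in each column of $G$ is on the diagonal, so $\operatorname{dist}(D,D')^2=n\varepsilon^2/2$. The triangle inequality gives the claim.

For the second statement, choose an orthonormal basis $U=[u_1,\dots,u_n]$ with $|\langle u_i,d_j\rangle|\le\sqrt{2/n}$ for all $i,j$. For example, take $D$ times the discrete cosine matrix. Put $b=K(\theta n)^{1/4}$, and let each vector $bu_i$ appear as $p/n$ of the columns of $E$.

Every orthogonal $A$ satisfies $\|ADX\|_4\le(9\theta np)^{1/4}$. Comparing a maximizer $A$ with $U^\top$ therefore gives

$$b\,(p/n)^{1/4}\|AU\|_4=\|AE\|_4\ge b\,p^{1/4}-2(9\theta np)^{1/4}.$$

Hence $\frac1n\|AU\|_4^4\ge(1-2\sqrt3/K)^4\ge1-14/K$.

For a row $a$ of $A$, we have $\max_i\langle a,u_i\rangle^2\ge\|U^\top a\|_4^4$. It follows that

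$$\max_j|\langle a,d_j\rangle|\le\sqrt{2/n}+\sqrt{1-\|U^\top a\|_4^4}.$$

By Jensen's inequality, the average of the right side over the rows is at most $\sqrt{2/n}+\sqrt{14/K}$. Expanding $\|A^\top-DP\|_F^2$ completes the proof. ∎
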